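\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{Minimax additive inverse regression on a grid with non-invertible or long memory Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
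\citet{hbd} estimate an additive signal in a convolution-type regression model from the marginal means of observations on a grid, and they allow moving average errors. We determine how far this method can be improved at a point. We assume univariate components of known smoothness, ordinary smooth marginals of the convolution function and a sufficiently wide grid. For every stationary Gaussian error field with a doubling spectral measure we find the minimax risk up to constants. It is determined by the mesh of the grid and by the spectral mass of thin tubes around the coordinate axes. One estimator attains it, knowing only a bound for the doubling constant of the spectrum. The result holds uniformly over all MA($q$) fields of bounded variance, invertible or not, and there the rate can be read off from the Taylor coefficients of the spectral density at the origin. Already for an MA(1) field, every procedure based on marginal means can lose a power of the sample size. For a fixed MA($q$) field we also find the exact asymptotic minimax risk of linear estimators, provided that the mesh is negligible and certain exponents do not tie.
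\end{abstract}

Mathematical subject codes: primary, 62G08; secondary, 62C20, 62M40

\section{Introduction}

Blurred images in astronomy and microscopy are recorded on a grid of pixels, and the errors in neighbouring pixels are often correlated. A statistical description of such data is the inverse regression model
\begin{equation}\label{model}
Y_\bk=g(\Delta\bk)+\eps_\bk,\qquad g(\mathbf z)=\int_{\R^d}\psi(\mathbf z-\mathbf t)\theta(\mathbf t)\,d\mathbf t,\qquad \bk\in G_n=\{-n,\dots,n\}^d,
\end{equation}
where $\psi$ is known, $\Delta=1/(na_n)$ is the mesh and $[-1/a_n,1/a_n]^d$ is the observation window. We are interested in the value at a point $\bx^*$ of an additive signal
\begin{equation}\label{add}
\theta(\bx)=\theta_1(x_1)+\dots+\theta_d(x_d),\qquad d\ge2 .
\end{equation}
\citet{hbd} proposed to average the data over all coordinates but one and to apply a univariate Fourier estimator to these marginal means. They also considered the MA($q$) errors
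\begin{equation}\label{ma}
\eps_\bk=\sum_{\mathbf r\in\{-q,\dots,q\}^d}b_{\mathbf r}Z_{\bk-\mathbf r}.
\end{equation}
According to their Theorem 4.2, this dependence multiplies the asymptotic variance by $(\sum_{\mathbf r}b_{\mathbf r})^2$. They give no lower bound, and their Remark 4.3 leaves out moving averages of infinite order. Moreover, the factor vanishes in simple cases. An example is $\eps_\bk=Z_\bk-Z_{\bk-\be_2}$, where a random amount is passed from each pixel to the next one in its column ($\be_j$ denotes the $j$-th unit vector).

Minimax rates for additive signals under a periodic convolution were obtained by \citet{km} in white noise, and \citet{bdh} developed smooth backfitting for random designs and independent errors. For a univariate predictor, the effect of long memory on optimal rates was studied by \citet{hh} and, for indirect data, by \citet{wang}. Antipersistent errors are treated in \citet{bf}. In these papers the dependence enters through one exponent. Closest in spirit to our work is the observation that the sample mean of a time series loses its optimal rate if the spectral density has a zero of sufficiently high order at the origin [\citet{vitale}, \citet{aden}]. The spectral density of a random field, however, may vanish or explode along curves and surfaces, and a single exponent does not describe it. We are not aware of minimax results for model \eqref{model}, \eqref{add} in this situation.

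The present paper has three purposes. Throughout, the errors are Gaussian and the conditions on $\psi$, on the window and on the signal in Section \ref{sec23} are in force. Firstly, we determine the minimax risk up to constants for every doubling spectral measure. This class contains all fields \eqref{ma} and the usual long memory fields. The risk is attained by tapering the marginal means, and the spectrum need not be known, because additivity provides many contrasts that contain only noise. Secondly, we prove a lower bound for all procedures which use the data only through the ordinary marginal means. It shows that this reduction can cost a power of $n$. Thirdly, we evaluate the rate for all MA($q$) fields, uniformly in the coefficients. For a fixed field and non-exceptional parameters we obtain the exact constant for linear estimators, in which the optimal taper solves a variational problem on the cube $[-1,1]^{d-1}$.

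Several of our tools are classical. The reduction to linear estimators goes back to \citet{ih} and \citet{don}. The main inequality for the lower bounds is a multivariate form of the Marcinkiewicz inequality for doubling weights of \citet{mt}, which we prove by the method of good and bad cubes of \citet{kov}. Our estimate of the noise level is in the spirit of the multitaper method of \citet{thom}.

Section \ref{sec2} introduces the estimators and the assumptions. Section \ref{sec3} contains the results for general spectra, and Section \ref{sec4} those for moving averages. All proofs are given in the Appendix.

\section{Preliminaries}\label{sec2}

Let $(\eps_\bk)_{\bk\in\Z^d}$ be a real, centered, stationary Gaussian field with spectral measure $F$ on the torus $\T^d=[-\pi,\pi)^d$, that is $E[\eps_{\mathbf 0}\eps_\bk]=\int e^{\ii\langle\bk,\lambda\rangle}F(d\lambda)$. If $\psi_j$ is the $j$-th marginal of $\psi$, then $g(\mathbf z)=\sum_jg_j(z_j)$ with $g_j=\psi_j*\theta_j$. We put
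\[
\Phi_j(\omega)=\int e^{\ii\omega t}\psi_j(t)\,dt,\qquad \delta=\frac{2\pi}{2n+1}.
\]
The symbol $\|\cdot\|$ denotes the maximum norm, and $\bk_{-j}$ is the vector $\bk$ without its $j$-th entry.

\subsection{Tapered marginal means}

Let $\chi:\R\to[0,1]$ be smooth and even, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For a bandwidth $h\in[\Delta,1]$ and weights $W$ on $\{-n,\dots,n\}^{d-1}$ with sum $1$ we define
\begin{equation}\label{alpha}
\hat\alpha_j(h;\chi,W)=\sum_{\bk\in G_n}c_{j,h}(k_j)W_{\bk_{-j}}Y_\bk,\qquad
c_{j,h}(k)=\frac{\Delta}{2\pi}\int e^{\ii\omega(k\Delta-x_j^*)}\frac{\chi(h\omega)}{\Phi_j(\omega)}\,d\omega .
\end{equation}
For an integer $p\ge0$ let
\[
w_k=\cos^{2p}(k\delta/2)\Big/\sum_{|l|\le n}\cos^{2p}(l\delta/2)\quad(|k|\le n),\qquad w_\bk=w_{k_1}\cdots w_{k_d}.
\]
We write $\hat\alpha_j(h)$ for the statistic \eqref{alpha} with $W_{\bk_{-j}}=\prod_{l\ne j}w_{k_l}$, and we estimate $\theta(\bx^*)$ by
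\begin{equation}\label{est}
\hat\theta_{h_1,\dots,h_d}=\sum_{j=1}^d\hat\alpha_j(h_j)-(d-1)\sum_{\bk\in G_n}w_\bk Y_\bk .
\end{equation}
For $p=0$ this is the fixed design estimator of \citet{hbd}, apart from the treatment of the constant term.

\subsection{Bandwidth choice for an unknown spectrum}

Consider the tapered Fourier coefficients $J(\bm)=\sum_{\bk\in G_n}w_\bk Y_\bk e^{\ii\delta\langle\bm,\bk\rangle}$, $\bm\in G_n$. We will see that $J(\bm)$ does not depend on the signal if two entries of $\bm$ exceed $p$. For each $j$ fix an index $j'\neq j$. With the constants $\beta_j$ and $s_j$ of Assumptions \ref{A1} and \ref{A3} below, put
\begin{equation}\label{Shat}
\hat S_j(h)=\sum_{m=p+1}^{p+1+\lfloor\Delta/(h\delta)\rfloor}(1+a_nm)^{2\beta_j}\sum_{r=1}^5\big|J\big(m\be_j+r(p+1)\be_{j'}\big)\big|^2 .
\end{equation}
Let $\hat h_j$ be the smallest $h\in\mathcal H=\{1,\frac12,\frac14,\dots\}\cap[\Delta,1]$ with $\hat S_j(h)\le h^{2s_j}$, and let $\hat h_j=1$ if there is none. The adaptive estimator is $\hat\theta^{ad}=\hat\theta_{\hat h_1,\dots,\hat h_d}$.

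\subsection{Technical assumptions}\label{sec23}

\begin{assump}\label{A1}
The real function $\psi$ is integrable with $\int\psi=1$. The functions $\Phi_j$ are smooth, and there are positive constants $\beta_j,c,C_0,C_1,\dots$ such that
\[
|\Phi_j(\omega)|\ge c(1+|\omega|)^{-\beta_j},\qquad |\Phi_j^{(r)}(\omega)|\le C_r(1+|\omega|)^{-\beta_j-r}\quad(r=0,1,\dots).
\]
\end{assump}

\begin{assump}\label{A2}
We have $0<a_n\le1$, $\Delta\to0$ and $\|\bx^*\|\le1/(2a_n)$. Either $a_n\le n^{-c}$ for some $c>0$, or all functions $1/\Phi_j$ are polynomials.
\end{assump}

\begin{assump}\label{A3}
The signal belongs to the class $\Theta$ of all functions \eqref{add} with real components
\[
\theta_j(x)=\int e^{-\ii\omega x}\mu_j(d\omega),\qquad\int\max(1,|\omega|)^{s_j}\,|\mu_j|(d\omega)\le L_j,
\]
where the $\mu_j$ are complex measures and $s_j,L_j>0$ are given.
\end{assump}

\begin{assump}\label{A4}
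The spectral measure belongs to the class $\mathcal F$ of all symmetric measures with $0<F(\T^d)\le\sigma^2$ which satisfy the doubling condition
\begin{equation}\label{doub}
F(B(\lambda,2t))\le2^\gamma F(B(\lambda,t))\qquad(\lambda\in\T^d,\ t>0).
\end{equation}
Here $B(\lambda,t)$ is the open cube on the torus with center $\lambda$ and side $2t$, and $\sigma^2,\gamma$ are given.
\end{assump}

The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants, valid for $n\ge n_0$. The constants and $n_0$ may depend on the quantities fixed in these assumptions and on $\chi$ and $p$. They do not depend on $F\in\mathcal F$, so that $F$ may change with $n$.

\begin{rem}
Assumption \ref{A1} holds for Laplace and Gamma marginals. For Laplace and exponential marginals $1/\Phi_j$ is a polynomial, and the window may then be fixed. Assumption \ref{A3} is a uniform version of Assumption 3(C) in \citet{hbd}, with $s_j$ in place of their $s-1$. Constants are absorbed in the components, and no decay at infinity is required.
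\end{rem}

\begin{exam}
We show in the Appendix that every nonzero field \eqref{ma} satisfies \eqref{doub}, with $\gamma$ depending only on $q$ and $d$. The condition also holds for the densities $\|\lambda\|^{-\tau}$ with $\tau<d$ and $\prod_l|\lambda_l|^{-\tau_l}$ with $\tau_l<1$. Up to a change of $\gamma$, it is preserved under finite sums and under multiplication by functions bounded away from zero and infinity. It therefore covers ARMA fields whose autoregressive polynomial has no zero on the torus.
\end{exam}

\section{Asymptotic properties}\label{sec3}

\subsection{The minimax risk}

Let
\[
R_n(F)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}E\big[(\tilde\theta-\theta(\bx^*))^2\big],
\]
where the infimum extends over all estimators, including those which use $F$. We introduce the weighted mass of a tube around the $j$-th axis,
\begin{equation}\label{S}
S_j(h)=\int_{\{|\lambda_j|\le\Delta/h,\ \|\lambda_{-j}\|\le1/n\}}\Big(1+\frac{|\lambda_j|}{\Delta}\Big)^{2\beta_j}F(d\lambda),
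\end{equation}
and the rate
\begin{equation}\label{rate}
r_n(F)=\sum_{j=1}^d\ \inf_{\Delta\le h\le1}\big\{h^{2s_j}+S_j(h)\big\}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} be satisfied and let $4p>\gamma+1$. Then, uniformly in $F\in\mathcal F$,
\[
r_n(F)\lesssim R_n(F)\le\sup_{\theta\in\Theta}E\big[(\hat\theta^{ad}-\theta(\bx^*))^2\big]\lesssim r_n(F).
\]
\end{theorem}

\begin{rem}
The doubling condition cannot simply be omitted. Suppose that $F$ has two atoms of mass $\sigma^2/2$ at $\pm(1/n,\dots,1/n)$. Then $r_n(F)\asymp1$. But the error field is a single random sinusoid, which can be computed from the mixed differences of the data and subtracted.
\end{rem}

\begin{exam}
Let $a_n$ be constant, $s_j=s$ and $\beta_j=\beta$, and let $F$ have a density of exact order $\|\lambda\|^{-\tau}$, where $\tau<d$. Then $S_j(h)\asymp n^{\tau-d}\sum_{1\le m\le1/h}m^{2\beta-\tau}$, and therefore
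\[
R_n(F)\asymp n^{-2s}+
\begin{cases}
n^{-2s(d-\tau)/(2s+2\beta+1-\tau)},&\tau<2\beta+1,\\
n^{\tau-d}\log n,&\tau=2\beta+1,\\
n^{\tau-d},&\tau>2\beta+1.
\end{cases}
\]
In the last case the stochastic error has the same order as for the estimation of a constant. This regime has no counterpart for a univariate predictor, where $\tau<1$.
\end{exam}

\subsection{Estimators based on marginal means}

Let $\bar R_n(F)$ be the minimax risk of all estimators, linear or not, which depend on the data only through the marginal means
\[
(2n+1)^{1-d}\sum_{\bk\in G_n:\,k_j=k}Y_\bk\qquad(|k|\le n,\ j=1,\dots,d).
\]
We define $\bar r_n(F)$ as in \eqref{rate}, with $S_j$ replaced by
\[
\bar S_j(h)=\int_{\{|\lambda_j|\le\Delta/h\}}\Big(1+\frac{|\lambda_j|}{\Delta}\Big)^{2\beta_j}\prod_{l\ne j}(1+n|\lambda_l|)^{-2}\,F(d\lambda).
\]

\begin{theorem}\label{marg}
Let Assumptions \ref{A1}--\ref{A4} be satisfied and let $\bar Y$ be the mean of all observations. Then, uniformly in $F\in\mathcal F$,
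\[
\bar r_n(F)\lesssim\bar R_n(F)\lesssim\bar r_n(F)+\Var(\bar Y).
\]
The upper bound is attained by \eqref{est} with $p=0$ and deterministic bandwidths depending on $F$.
\end{theorem}

Thus noise at frequencies far from the axes leaks into the marginal means, and no later processing removes it. Example \ref{exma} shows how large the loss can be.

\begin{rem}\label{hoelder}
Theorems \ref{main} and \ref{marg}, and Theorem \ref{marate} below, remain valid if the components range over balls in the H\"older spaces of bounded functions of order $s_j$ on $\R$. This is proved at the end of the Appendix.
\end{rem}

\section{Moving average errors}\label{sec4}

We now consider the field \eqref{ma} with independent standard normal $Z_\bk$ and $0<\sum b_{\mathbf r}^2\le\sigma^2$. Then $F(d\lambda)=(2\pi)^{-d}f(\lambda)d\lambda$ with $f(\lambda)=|\sum_{\mathbf r}b_{\mathbf r}e^{\ii\langle\mathbf r,\lambda\rangle}|^2$. For $\alpha\in\mathcal A=\{0,\dots,4q\}^d$ put $|\alpha|=\sum_l\alpha_l$ and
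\begin{equation}\label{hj}
h_{j,\alpha}=\Big(\frac{|\partial^\alpha f(0)|}{n^{d+|\alpha|}a_n^{1+\alpha_j}}\Big)^{1/(2s_j+2\beta_j+1+\alpha_j)},\qquad
h_j^*=\max\Big\{\Delta,\ \max_{\alpha\in\mathcal A}h_{j,\alpha}\Big\}.
\end{equation}

\begin{theorem}\label{marate}
Let Assumptions \ref{A1}--\ref{A3} be satisfied. Then Assumption \ref{A4} holds with $\gamma=\gamma(q,d)$, and uniformly in the coefficients $b_{\mathbf r}$
\[
R_n(F)\asymp\rho_n:=\max_{1\le j\le d}(h_j^*)^{2s_j}.
\]
For $4p>\gamma(q,d)+1$ this rate is attained by $\hat\theta^{ad}$, which does not use the coefficients.
\end{theorem}

For a fixed field with $\sum b_{\mathbf r}\ne0$ only the mesh and the index $\alpha=0$ matter, and the order of the variance found by \citet{hbd} cannot be improved. The theorem also covers all fields with $\sum b_{\mathbf r}=0$, and sequences of fields which approach them at any speed.

\begin{exam}\label{exma}
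Let $d=2$, let $a_n$ be constant and let $\psi$ have Laplace marginals, so that $\beta_j=2$. Write $\nabla_jZ_\bk=Z_\bk-Z_{\bk-\be_j}$.
\begin{enumerate}
\item[(1)] Let $s_1=s_2=2$. Independent errors give $R_n\asymp n^{-8/9}$. For $\eps=\nabla_2^qZ$ with $q\ge1$ we have $\bar S_1(h)\asymp n^{-3}h^{-5}$, $\bar S_2\asymp S_2$ and $\Var(\bar Y)\asymp n^{-3}$. Hence
\[
R_n\asymp n^{-8(1+q)/(9+2q)},\qquad\bar R_n\asymp n^{-4/3}.
\]
The optimal exponent is $16/11$ for $q=1$ and tends to $4$ as $q$ increases. With marginal means it stays at $4/3$.
\item[(2)] Let $s_1=s_2=s$ and $\eps=\nabla_1\nabla_2Z+\nabla_1^3Z$. The maximum of $f$ on a small box $[-t_1,t_1]\times[-t_2,t_2]$ is of order $t_1^2t_2^2+t_1^6$, and
\[
R_n\asymp n^{-2s\min\{6/(2s+7),\ 8/(2s+11)\}}.
\]
There is an elbow at $s=5/2$. For $s<5/2$ the rate is determined by a term of degree six, although $f$ has a zero of order four. So the order of the zero does not determine the rate.
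\end{enumerate}
\end{exam}

Our last result concerns the minimax risk $R_n^{lin}(F)$ of linear estimators $\sum v_\bk Y_\bk$ with deterministic weights.

\begin{assump}\label{A5}
The coefficients $b_{\mathbf r}$ do not depend on $n$, and $|\omega|^{\beta_j}|\Phi_j(\omega)|\to A_j$ as $|\omega|\to\infty$. There is a set $\mathcal J$ such that $(h_j^*)^{2s_j}\asymp\rho_n$ for $j\in\mathcal J$ and $(h_j^*)^{2s_j}=o(\rho_n)$ for $j\notin\mathcal J$. For each $j\in\mathcal J$ we have $\Delta=o(h_j^*)$, and there are integers $u_j,\ell_j$ such that $h_{j,\alpha}=o(h_j^*)$ for all $\alpha$ outside
$\mathcal A_j=\{\alpha\in\mathcal A:\alpha_j=u_j,\ |\alpha|=u_j+\ell_j\}$.
\end{assump}

If $a_n$ is a constant multiple of a power of $n$, then so are all $h_{j,\alpha}$. The set $\mathcal J$ then exists automatically, and the condition involving $\mathcal A_j$ excludes only finitely many values of $s_j+\beta_j$. For $j\in\mathcal J$ we define the homogeneous polynomial
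\[
P_j(\xi)=\sum_{\alpha\in\mathcal A_j}\frac{\partial^\alpha f(0)}{\alpha!}\,\xi^{\alpha_{-j}}\qquad(\xi\in\R^{d-1}),
\]
which turns out to be nonnegative. With $\Phi_\varphi$ denoting the Fourier transform of $\varphi$, let
\begin{align}
V_j&=\inf\Big\{\frac1{(2\pi)^{d-1}}\int|\Phi_\varphi(\xi)|^2P_j(\xi)\,d\xi\ :\ \varphi\in C_c^\infty\big((-1,1)^{d-1}\big),\ \int\varphi=1\Big\},\label{V}\\
\kappa_j&=\frac1{\pi A_j^2}\int_0^1(1-x^{s_j})^2x^{2\beta_j+u_j}\,dx .\nonumber
\end{align}

\begin{theorem}\label{exact}
Let the errors be given by \eqref{ma} and let Assumptions \ref{A1}--\ref{A3} and \ref{A5} be satisfied. Then $V_j>0$ for $j\in\mathcal J$, and
\begin{equation}\label{exactf}
R_n^{lin}(F)=(1+o(1))\min_{h_j>0}\Big\{\Big(\sum_{j\in\mathcal J}L_jh_j^{s_j}\Big)^2+\sum_{j\in\mathcal J}\frac{\kappa_jV_j}{n^{d+u_j+\ell_j}\,a_n^{1+u_j}\,h_j^{2\beta_j+1+u_j}}\Big\}.
\end{equation}
\end{theorem}

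\begin{rem}~
\begin{enumerate}
\item[(1)] For a linear functional on a convex set observed in Gaussian noise, the affine minimax mean squared error is at most $5/4$ times the minimax mean squared error [\citet{don}]. As $\Theta$ is symmetric, $\frac45R_n^{lin}\le R_n\le R_n^{lin}$. We do not determine the exact constant for nonlinear estimators.
\item[(2)] The bound is approached with smooth approximations of the filter $(1-|x|^{s_j})_+$ of \citet{pinsker} and with tapers that nearly minimize \eqref{V}. If $f(0)>0$, then $V_j=2^{1-d}f(0)$, which is the value for constant weights. In this case tapering brings no gain, even in the constant.
\item[(3)] For $d=2$ we have $P_j(\xi)=c\,\xi^{2m}$, and \eqref{V} is the infimum of $c\int(\varphi^{(m)})^2$. The function $\varphi^{(m)}$ is orthogonal to all polynomials of degree less than $m$, and $|\int x^m\varphi^{(m)}|=m!$. So the extremal $\varphi^{(m)}$ is a multiple of the $m$-th Legendre polynomial. This gives
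\[
V_j=c\,\frac{2m+1}2\Big(\frac{(2m)!}{2^mm!}\Big)^2
\]
and a limiting taper proportional to $(1-x^2)^m$. It is the continuous form of the weights of \citet{aden} for the mean of a time series.
\end{enumerate}
\end{rem}

\section{Appendix}\label{sec5}

For a summable array $v$ we call $T_v(\lambda)=\sum_\bk v_\bk e^{-\ii\langle\bk,\lambda\rangle}$ its transfer function. Then $E|\sum v_\bk\eps_\bk|^2=\int|T_v|^2dF$. We partition the torus into the cells $Q_\bm=\delta\bm+[-\delta/2,\delta/2)^d$, $\bm\in G_n$, and take differences of indices modulo $2n+1$. Iteration of \eqref{doub} gives the following two facts.
\begin{enumerate}
\item[(D1)] $F(Q_\bm)\lesssim(1+\|\bm-\bm'\|)^\gamma F(Q_{\bm'})$. In particular, all cells have positive mass.
\item[(D2)] An open cube of side at least $c\delta$ in $Q_\bm$ has mass at least $c'F(Q_\bm)$, where $c'>0$ depends only on $c$ and $\gamma$.
\end{enumerate}
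For $\Delta\le h\le1$ let $I(h)=\{m\in\Z:|m|\delta\le\Delta/h+\delta/2\}$. Note that $2a_n\le\delta/\Delta\le\pi a_n$ and $1/n\le\Delta/h\le1$. The tube in \eqref{S} is covered by the cells $Q_{m\be_j}$ with $m\in I(h)$. The central cell, and all others except possibly the two outermost ones, contain a cube of side $1/n$ which lies in the tube. Hence (D1) and (D2) yield
\begin{equation}\label{Sdisc}
S_j(h)\asymp\sum_{m\in I(h)}(1+a_n|m|)^{2\beta_j}F(Q_{m\be_j}).
\end{equation}
The univariate taper satisfies
\begin{equation}\label{taper}
T_w(0)=1,\qquad T_w(m\delta)=0\quad(p<|m|\le n),\qquad|T_w(\lambda)|\lesssim(1+n|\lambda|)^{-2p}\quad(|\lambda|\le\pi).
\end{equation}
The second property holds because $\cos^{2p}(k\delta/2)$ is a linear combination of the $e^{\ii rk\delta}$ with $|r|\le p$. The third follows from summation by parts, because $\cos^{2p}(\pi x)1_{\{|x|\le1/2\}}$ has $2p$ bounded weak derivatives. For $p=0$ the transfer function is
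\[
D_n(\lambda)=\frac{\sin((2n+1)\lambda/2)}{(2n+1)\sin(\lambda/2)},\qquad|D_n(\lambda)|\lesssim(1+n|\lambda|)^{-1}.
\]

\begin{lemma}\label{MZ}
Let $F$ be a finite measure on $\T^d$, $d\ge1$, which satisfies \eqref{doub}. There is a constant $C=C(d,\gamma)$ such that for every complex array $v$ on $G_n$
\[
\sum_{\bm\in G_n}F(Q_\bm)\sup_{Q_\bm}|T_v|^2\le C\int|T_v|^2dF .
\]
\end{lemma}

\noindent\textbf{Proof:} Put $M_\bm=\sup_{Q_\bm}|T_v|$ and $M'_\bm=\sup_{Q_\bm}\|\operatorname{grad}T_v\|$, and denote the left hand side by $\Sigma$. The function $T_v$ is reproduced by convolution with the kernel whose Fourier coefficients are $\prod_l\chi(k_l/(2n))$. For every $N$, the gradient of this kernel is bounded by $C_Nn^{d+1}(1+n\|\lambda\|)^{-N}$. Therefore
\[
M'_\bm\le C_N\,n\sum_{\bm'}(1+\|\bm-\bm'\|)^{-N}M_{\bm'} .
\]
For $N>d+\gamma$, the Cauchy--Schwarz inequality and (D1) give $\sum_\bm F(Q_\bm)(M'_\bm)^2\le C_1n^2\Sigma$. Call a cell good if $(M'_\bm)^2\le2C_1n^2M_\bm^2$. The other cells contribute at most $\Sigma/2$ to $\Sigma$. A good cell contains an open cube of side $c\delta$ on which $|T_v|\ge M_\bm/2$, with $c=c(d,\gamma)$. By (D2), $\int_{Q_\bm}|T_v|^2dF\ge c'F(Q_\bm)M_\bm^2/4$ for every good cell. Summation over these cells proves the assertion. \hfill$\Box$

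\begin{lemma}\label{dec}
Let $\chi$ in \eqref{alpha} be any smooth, real, even function which is supported in $[-2,2]$ and equals $1$ near $0$, and assume $\sum|W_{\bk_{-j}}|\lesssim1$. For every $N$, uniformly in $\Delta\le h\le1$, $\theta\in\Theta$ and $F\in\mathcal F$,
\[
\hat\alpha_j(h;\chi,W)=\theta_{j,h,\chi}+\sum_{\bk_{-j}}W_{\bk_{-j}}\sum_{l\ne j}g_l(\Delta k_l)+\zeta_j(h;\chi,W)+O_{L^2}(h^N).
\]
The number $\theta_{j,h,\chi}$ does not depend on $W$ and satisfies
\begin{equation}\label{bias}
|\theta_{j,h,\chi}-\theta_j(x_j^*)|\le L_jh^{s_j}\sup_{x\neq0}\frac{|1-\chi(x)|}{|x|^{s_j}}+C\Delta^{s_j}.
\end{equation}
The variable $\zeta_j(h;\chi,W)$ is a linear form in the errors. Its transfer function on $\T^d$ has the modulus
\begin{equation}\label{transfer}
\big|\chi(h\lambda_j/\Delta)\,\Phi_j(\lambda_j/\Delta)^{-1}\,T_W(\lambda_{-j})\big| .
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Assumption \ref{A1} implies $|(1/\Phi_j)^{(r)}(\omega)|\lesssim(1+|\omega|)^{\beta_j-r}$. For $r>\beta_j+1$ the $r$-th derivative of $\chi(h\,\cdot)/\Phi_j$ therefore has $L^1$-norm $O(1)$. If $1/\Phi_j$ is a polynomial, this derivative is supported where $|\omega|\asymp1/h$, and its norm is $O(h^{r-\beta_j-1})$. For $|k|>n$ we have $|k\Delta-x_j^*|\ge|k\Delta|/2$. Integration by parts shows that $\sum_{|k|>n}|c_{j,h}(k)|$ is at most $Ca_n^{r-1}$ times this norm. In the first case of Assumption \ref{A2} we have $a_n\le n^{-c}\le h^c$. So in both cases a large $r$ gives $\sum_{|k|>n}|c_{j,h}(k)|\lesssim h^N$. Since $g$ and the error variance are bounded, the sum in \eqref{alpha} may be extended to all $k_j\in\Z$ with an error $O_{L^2}(h^N)$.

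As $\chi(h\,\cdot)$ is supported in $(-\pi/\Delta,\pi/\Delta)$, Fourier inversion gives
\[
\sum_{k\in\Z}c_{j,h}(k)e^{-\ii k\Delta\omega}=e^{-\ii\bar\omega x_j^*}\chi(h\bar\omega)/\Phi_j(\bar\omega),
\]
where $\bar\omega\in[-\pi/\Delta,\pi/\Delta)$ is congruent to $\omega$ modulo $2\pi/\Delta$. This proves \eqref{transfer} and $\sum_kc_{j,h}(k)=1$. The decomposition follows with
\[
\theta_{j,h,\chi}=\sum_{k\in\Z}c_{j,h}(k)g_j(\Delta k)=\int e^{-\ii\bar\omega x_j^*}\chi(h\bar\omega)\frac{\Phi_j(\omega)}{\Phi_j(\bar\omega)}\,\mu_j(d\omega).
\]
For $|\omega|<\pi/\Delta$ the integrand equals $e^{-\ii\omega x_j^*}\chi(h\omega)$. On the remaining set it is bounded, because $|\bar\omega|\le|\omega|$, and this set has $|\mu_j|$-measure at most $L_j\Delta^{s_j}$. This proves \eqref{bias}. \hfill$\Box$

\begin{lemma}\label{lin}
Let $\mathcal V$ be a linear space of real arrays on $G_n$. Let $R$ be the minimax risk over $\Theta$ of all estimators based on the statistics $\sum v_\bk Y_\bk$, $v\in\mathcal V$. Then one of these statistics has maximal risk at most $13R$.
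\end{lemma}

\noindent\textbf{Proof:} By Lemma \ref{MZ} the covariance is positive definite on $\mathcal V$. In an orthonormal basis we observe a normal vector with identity covariance and a mean $m(\theta)$ which is linear in $\theta$. Let $\Omega=\sup\{\theta(\bx^*):\theta\in\Theta,\ \|m(\theta)\|_2\le1\}$. Testing $\theta$ against $-\theta$ gives $R\ge\Omega^2P(\mathcal N(0,1)>1)\ge0.158\,\Omega^2$. As $\Theta$ is convex and symmetric, rescaling shows $\theta(\bx^*)\le\Omega(1+\|m(\theta)\|_2)$ on $\Theta$. This means
\[
\sup_{\theta\in\Theta}\ \min_{\|u\|_2\le\Omega}\{\theta(\bx^*)-\langle u,m(\theta)\rangle\}\le\Omega .
\]
The minimax theorem for bilinear functions allows us to interchange the supremum and the minimum. By symmetry, the resulting $u$ defines an estimator with absolute bias at most $\Omega$ and variance at most $\Omega^2$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of the lower bounds in Theorems \ref{main} and \ref{marg}:} By Lemma \ref{lin} it suffices to consider an estimator $\sum v_\bk Y_\bk$. Its bias is $\sum_j\int B_j\,d\mu_j$, where
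\[
B_j(\omega)=\Phi_j(\omega)T_v(\Delta\omega\be_j)-e^{-\ii\omega x_j^*}.
\]
Put $\eta_j=\sup_\omega|B_j(\omega)|/\max(1,|\omega|)^{s_j}$. Since $B_j(-\omega)=\overline{B_j(\omega)}$, the components $L_j\max(1,|\omega|)^{-s_j}\cos(\omega x+\phi)$ show that the maximal risk equals
\begin{equation}\label{risk}
\Big(\sum_jL_j\eta_j\Big)^2+\int|T_v|^2dF .
\end{equation}
Moreover,
\begin{equation}\label{axis}
|T_v(\Delta\omega\be_j)|\ge\big(1-\eta_j\max(1,|\omega|)^{s_j}\big)_+\big/|\Phi_j(\omega)| .
\end{equation}
Fix $j$ and put $h=2\pi(2\eta_j)^{1/s_j}$. Then \eqref{risk} is at least a constant times $h^{2s_j}$. If $h>1$, this dominates the $j$-th terms of $r_n$ and $\bar r_n$, because $S_j(1)$ and $\bar S_j(1)$ are bounded. We may thus assume $h\le1$.

In this case $|T_v(0)|\le1+\eta_j\le2$. By periodicity of $T_v$ we obtain for large $n$
\[
\eta_j(2\pi/\Delta)^{s_j}\ge|B_j(2\pi/\Delta)|\ge1-2|\Phi_j(2\pi/\Delta)|\ge1/2,
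\]
that is $h\ge\Delta$. For $m\in I(h)\cup\{1\}$ the frequency $\omega=m\delta/\Delta$ satisfies $\max(1,|\omega|)\le2\pi/h$. So \eqref{axis} gives
\begin{equation}\label{axis2}
|T_v(m\delta\be_j)|\gtrsim(1+a_n|m|)^{\beta_j}.
\end{equation}
Lemma \ref{MZ} and \eqref{Sdisc} now yield $\int|T_v|^2dF\gtrsim S_j(h)$. As $j$ was arbitrary, $R_n(F)\gtrsim r_n(F)$.

For Theorem \ref{marg} we apply Lemma \ref{lin} to the space of arrays $v_\bk=\sum_lv^{(l)}(k_l)$. The transfer function of the $l$-th summand contains the factor $D_n(\lambda_j)$ unless $l=j$, and $D_n(m\delta)=0$ for $0<|m|\le n$. Consequently
\[
T_v(\lambda)=T_v(m\delta\be_j)\prod_{l\ne j}D_n(\lambda_l)\qquad\text{if }\lambda_j=m\delta,\ 0<|m|\le n .
\]
At the points $(m_l\pm\frac12)\delta$ we have $|D_n|\gtrsim(1+|m_l|)^{-1}$. Lemma \ref{MZ} and \eqref{axis2} therefore give
\[
\int|T_v|^2dF\gtrsim\sum_{\bm:\ m_j\in I(h)\cup\{1\},\ m_j\ne0}(1+a_n|m_j|)^{2\beta_j}\prod_{l\ne j}(1+|m_l|)^{-2}F(Q_\bm).
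\]
By (D1) the missing terms with $m_j=0$ are dominated by those with $m_j=1$. Hence the right hand side is at least a constant times $\bar S_j(h)$, and $\bar R_n(F)\gtrsim\bar r_n(F)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of the upper bounds in Theorems \ref{main} and \ref{marg}:} With
\[
U_j(h)=\hat\alpha_j(h)-\theta_j(x_j^*)-\sum_{l\ne j}\sum_{|k|\le n}w_kg_l(\Delta k)
\]
we have the identity
\begin{equation}\label{err}
\hat\theta_{h_1,\dots,h_d}-\theta(\bx^*)=\sum_jU_j(h_j)-(d-1)\sum_\bk w_\bk\eps_\bk .
\end{equation}
For $p=0$, Lemma \ref{dec} gives $E[U_j(h)^2]\lesssim h^{2s_j}+\bar S_j(h)$, which completes the proof of Theorem \ref{marg}.

Now let $4p>\gamma+1$. We integrate the square of \eqref{transfer} cell by cell and use \eqref{taper}, (D1), \eqref{Sdisc} and $\sum_m(1+|m|)^{\gamma-4p}<\infty$. This shows that $\zeta_j$ has variance $O(S_j(h))$. Since $U_j(h)$ is Gaussian, it follows that
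\begin{equation}\label{U}
\big(E[U_j(h)^4]\big)^{1/2}\lesssim h^{2s_j}+S_j(h).
\end{equation}
In the same way, the last sum in \eqref{err} has variance $O(F(Q_{\mathbf 0}))$, and $F(Q_{\mathbf 0})\lesssim S_j(1)\le r_n(F)$.

We next prove that, uniformly in $h\in\mathcal H$,
\begin{equation}\label{mom}
E\big[(\hat S_j(h)/S_j(h))^4\big]\lesssim1,\qquad E\big[(\hat S_j(h)/S_j(h))^{-2}\big]\lesssim1 .
\end{equation}
Fix an index $m$ in \eqref{Shat} and put $\bm_r=m\be_j+r(p+1)\be_{j'}$ and $X_r=J(\bm_r)/F(Q_{m\be_j})^{1/2}$. The contribution of any $g_l$ to $J(\bm_r)$ contains the factor $T_w(-m\delta)$ or the factor $T_w(-r(p+1)\delta)$, and both vanish. So $X=(X_1,\dots,X_5)$ is a centered Gaussian vector in $\mathbb C^5=\R^{10}$. By \eqref{taper} and (D1) we have $E|X_r|^2\lesssim1$, and thus $E\|X\|_2^8\lesssim1$.

For $z\in\mathbb C^5$, the transfer function of $\sum_r\bar z_rJ(\bm_r)$ takes the value $\bar z_r$ at $\delta\bm_r$, again by \eqref{taper}. Lemma \ref{MZ} and (D1) give $E|\sum_r\bar z_rX_r|^2\ge2c_0\|z\|_2^2$ with a constant $c_0>0$. The covariance form $\Gamma(z)=E[(\operatorname{Re}\sum_r\bar z_rX_r)^2]$ of $X$ on $\R^{10}$ therefore satisfies
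\[
\Gamma(z)+\Gamma(\ii z)\ge2c_0\|z\|_2^2 .
\]
If $\Gamma$ had six eigenvalues smaller than $c_0$, the span of the corresponding eigenvectors would contain both $z$ and $\ii z$ for some $z\ne0$, which is impossible. Hence $\|X\|_2^2/c_0$ is stochastically at least as large as a chi-square variable with five degrees of freedom, and $E\|X\|_2^{-4}\lesssim1$. Now $\hat S_j(h)$ is a linear combination of such variables $\|X\|_2^2$ with the coefficients $(1+a_nm)^{2\beta_j}F(Q_{m\be_j})$. By \eqref{Sdisc}, (D1), (D2) and the symmetry of $F$, the sum of these coefficients is of exact order $S_j(h)$. Jensen's inequality for $x^4$ and $x^{-2}$ proves \eqref{mom}.

We drop the index $j$, and define $h_0$ like $\hat h$ with $S$ in place of $\hat S$. Then $S(h_0)\lesssim h_0^{2s}$. Moreover $h_0^{2s}\lesssim r_n(F)$, because $\Delta\le h<h_0/2$ implies $S(h)\ge S(h_0/2)>(h_0/2)^{2s}$. By \eqref{U} and the Cauchy--Schwarz inequality,
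\[
E[U(\hat h)^2]\lesssim\sum_{h\in\mathcal H}\big(h^{2s}+S(h)\big)P(\hat h=h)^{1/2}.
\]
If $h<h_0$, then $S(h)>h^{2s}$, and \eqref{mom} gives $P(\hat h=h)\le P(\hat S(h)\le h^{2s})\lesssim(h^{2s}/S(h))^2$. The corresponding term is $O(h^{2s})$. If $h>h_0$, then $S(h)\le S(h/2)\lesssim h_0^{2s}$, and \eqref{mom} gives
\[
P(\hat h=h)\le P\big(\hat S(h/2)>(h/2)^{2s}\big)\lesssim(h_0/h)^{8s}.
\]
The corresponding term is $O(h_0^{2s}(h_0/h)^{2s})$. The term with $h=h_0$ is $O(h_0^{2s})$. Summing the two geometric series yields $E[U(\hat h)^2]\lesssim h_0^{2s}\lesssim r_n(F)$, and \eqref{err} completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{marate}:} For $t\in[0,2\pi]$ and $0\le r\le4q$, let $\phi_{r,t}$ solve $\prod_{|k|\le2q}(\frac d{dx}-\ii kt)\phi=0$ with the initial values $\phi^{(l)}(0)=1_{\{l=r\}}$, $0\le l\le4q$. These functions depend continuously on $t$, they are linearly independent on every interval, and $\phi_{r,0}(x)=x^r/r!$. Since $f$ is a trigonometric polynomial of degree at most $2q$ in each variable,
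\begin{equation}\label{expand}
f(\lambda_1+t_1x_1,\dots,\lambda_d+t_dx_d)=\sum_{\alpha\in\mathcal A}\partial^\alpha f(\lambda)\,\mathbf t^\alpha\prod_l\phi_{\alpha_l,t_l}(x_l).
\end{equation}
Let $K$ be a fixed compact box with nonempty interior. By compactness of $[0,2\pi]^d$ and of the unit sphere of coefficients, both the supremum and the integral over $\bx\in K$ of the nonnegative function \eqref{expand} are of exact order
\begin{equation}\label{norm}
\max_{\alpha\in\mathcal A}|\partial^\alpha f(\lambda)|\,\mathbf t^\alpha,
\end{equation}
with constants depending only on $q$, $d$ and $K$. The choice $K=[-1,1]^d$ proves \eqref{doub} for $t\le\pi/2$ with $\gamma=\gamma(q,d)$. Larger $t$ are covered by the case $t=\pi/2$.

Now take $\lambda=0$, $t_j=\Delta/h$ and $t_l=1/n$ for $l\ne j$. The weight in \eqref{S} is $O(h^{-2\beta_j})$ on the whole tube, and it is of this exact order on the part where $x_j\ge1/2$. Hence
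\begin{equation}\label{Sma}
S_j(h)\asymp h^{-2\beta_j}\frac{\Delta}{h}\,n^{1-d}\max_{\alpha\in\mathcal A}|\partial^\alpha f(0)|\,\mathbf t^\alpha
=h^{2s_j}\max_{\alpha\in\mathcal A}\Big(\frac{h_{j,\alpha}}h\Big)^{2s_j+2\beta_j+1+\alpha_j}.
\end{equation}
The derivatives $\partial^\alpha f(0)$ are uniformly bounded, so $h_j^*\to0$ uniformly. By \eqref{Sma}, $S_j(h_j^*)\lesssim(h_j^*)^{2s_j}$. If $\Delta\le h<h_j^*$, then $h_j^*=h_{j,\alpha}$ for some $\alpha$, and $S_j(h)\ge S_j(h_j^*)\gtrsim(h_j^*)^{2s_j}$. So the $j$-th term in \eqref{rate} is of exact order $(h_j^*)^{2s_j}$, and Theorem \ref{main} applies. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{exact}:} \emph{Step 1: rescaling.} For $j\in\mathcal J$ define $\bar h_j$ and $t_j$ by
\[
\bar h_j^{\,2s_j+2\beta_j+1+u_j}=n^{-d-u_j-\ell_j}a_n^{-1-u_j},\qquad t_j=\Delta/\bar h_j .
\]
Then $\bar h_j\asymp h_j^*$, $t_j\to0$ and $nt_j=1/(a_n\bar h_j)\to\infty$. We use the coordinates $\lambda_j=t_j\omega$, $\lambda_{-j}=\xi/n$ and put $f_{n,j}(\omega,\xi)=t_j^{-u_j}n^{\ell_j}f(\lambda)$. By \eqref{expand} and Assumption \ref{A5},
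\begin{equation}\label{flim}
f_{n,j}(\omega,\xi)\to\omega^{u_j}P_j(\xi)
\end{equation}
locally uniformly, and $P_j\ne0$. By \eqref{norm}, $f_{n,j}(\omega,\xi)\lesssim(1+|\omega|+\|\xi\|)^{4qd}$. The limit is nonnegative, so $u_j$ is even and $P_j$ is nonnegative and even. In particular, \eqref{V} has the same value for real and for complex $\varphi$. For any transfer function $T$ we put $H_n(\omega,\xi)=\bar h_j^{\beta_j}T(\lambda)$ and obtain
\begin{equation}\label{resc}
\int|T|^2dF=\frac{\bar h_j^{2s_j}}{2\pi}\int_{|\omega|\le\pi/t_j}I_n(\omega)\,d\omega,\qquad
I_n(\omega)=\frac1{(2\pi)^{d-1}}\int_{\|\xi\|\le\pi n}|H_n|^2f_{n,j}\,d\xi .
\end{equation}

Fix $\omega\ne0$. As a function of $\lambda_{-j}$, $f$ is a nonnegative trigonometric polynomial. By the previous proof it is a doubling weight on $\T^{d-1}$, with an exponent $\gamma'$ depending only on $q$ and $d$. By \eqref{flim}, the integral of $f_{n,j}(\omega,\cdot)$ over the rescaled central cell has a positive limit. Lemma \ref{MZ} and (D1) in dimension $d-1$ therefore show, for arrays supported in $\{\|\bk_{-j}\|\le n\}$ and large $n$, that
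\begin{equation}\label{normal}
|H_n(\omega,\xi)|^2\le C(\omega)(1+\|\xi\|)^{\gamma'}I_n(\omega)\qquad(\xi\in\R^{d-1}).
\end{equation}
Here we have used periodicity for $\|\xi\|>\pi n$.

For a real $\varphi$ as in \eqref{V}, let $W^\varphi$ be proportional to $\varphi(\bk_{-j}/n)$ with sum $1$. Then $|T_{W^\varphi}(\xi/n)|\to|\Phi_\varphi(\xi)|$. Summation by parts gives $|T_{W^\varphi}(\xi/n)|\le C_N(1+\|\xi\|)^{-N}$ for $\|\xi\|\le\pi n$ and every $N$. We apply \eqref{normal} with $\omega=1$, $\xi=0$ and $H_n(\omega,\xi)=T_{W^\varphi}(\xi/n)$. Dominated convergence yields $V_j\ge1/C(1)>0$.

It suffices to prove \eqref{exactf} along subsequences for which $\bar h_j^{s_j}/\sqrt{\rho_n}\to c_j\in(0,\infty)$ for $j\in\mathcal J$. The substitution $h_j=y_j\bar h_j$ shows that the minimum in \eqref{exactf}, divided by $\rho_n$, then tends to the minimum over $(0,\infty)^{\mathcal J}$ of
\[
\Lambda(\mathbf y)=\Big(\sum_{j\in\mathcal J}L_jc_jy_j^{s_j}\Big)^2+\sum_{j\in\mathcal J}c_j^2\kappa_jV_j\,y_j^{-2\beta_j-1-u_j}.
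\]

\emph{Step 2: upper bound.} Let $\mathbf y$ minimize $\Lambda$. For $j\in\mathcal J$ choose a real $\varphi_j$ as in \eqref{V}, and a function $\chi_j$ as in Lemma \ref{dec} with $(1-|x|^{s_j})_+\le\chi_j(x)\le1$. Put $h_j'=\bar h_j^{1/2}$ for $j\in\mathcal J$ and $h_j'=h_j^*$ otherwise. Consider the linear estimator
\[
\tilde\theta=\hat\theta_{h_1',\dots,h_d'}+\sum_{j\in\mathcal J}\big\{\hat\alpha_j(y_j\bar h_j;\chi_j,W^{\varphi_j})-\hat\alpha_j(h_j';\chi,W^{\varphi_j})\big\},
\]
where $4p>\gamma+1$. We apply Lemma \ref{dec} to every term. The averages of the functions $g_l$ cancel, and so do the numbers $\theta_{j,h_j',\chi}$ for $j\in\mathcal J$. By \eqref{Sma}, $S_j(1)\le S_j(h_j')=o(\rho_n)$ for all $j$. As in the proof of \eqref{U}, all noise terms with bandwidth $h_j'$ and the sum $\sum w_\bk\eps_\bk$ therefore have variance $o(\rho_n)$. Using \eqref{bias} we obtain, uniformly on $\Theta$,
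\[
\tilde\theta-\theta(\bx^*)=b_n(\theta)+\sum_{j\in\mathcal J}\zeta_j+o_{L^2}(\sqrt{\rho_n}),\qquad|b_n(\theta)|\le\sum_{j\in\mathcal J}L_j(y_j\bar h_j)^{s_j},
\]
where $b_n(\theta)$ is deterministic and $\zeta_j=\zeta_j(y_j\bar h_j;\chi_j,W^{\varphi_j})$. By \eqref{transfer}, \eqref{flim}, \eqref{resc} and dominated convergence,
\[
\frac{\Var(\zeta_j)}{\bar h_j^{2s_j}}\to\frac1{2\pi A_j^2}\int\chi_j(y_j\omega)^2|\omega|^{2\beta_j+u_j}d\omega\cdot\frac1{(2\pi)^{d-1}}\int|\Phi_{\varphi_j}|^2P_j\,d\xi .
\]
The sets $C_j=\{\lambda\in\T^d:|\lambda_j|>\|\lambda_{-j}\|\}$ are disjoint. In the rescaled coordinates $C_j$ is given by $\|\xi\|<nt_j|\omega|$, and $nt_j\to\infty$. Dominated convergence shows that the complement of $C_j$ contributes $o(\rho_n)$ to the spectral integral for $\Var(\zeta_j)$. By the Cauchy--Schwarz inequality, the covariances of different $\zeta_j$ are $o(\rho_n)$. We finally let $\chi_j$ approach $(1-|x|^{s_j})_+$ uniformly and $\varphi_j$ approach the infimum in \eqref{V}. This gives $\limsup R_n^{lin}/\rho_n\le\min\Lambda$.

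\emph{Step 3: lower bound.} Consider arrays $v=v_n$ whose maximal risk \eqref{risk} is $O(\rho_n)$. After passing to a subsequence we may assume $\eta_j^{1/s_j}/\bar h_j\to y_j\in[0,\infty)$ for $j\in\mathcal J$. Fix $j\in\mathcal J$ and take $T=T_v$ in \eqref{resc}. Let $I_n^0(\omega)$ be the part of the integral $I_n(\omega)$ with $\|\xi\|<nt_j|\omega|$. We claim that for all $\omega\ne0$ and $\vartheta>0$
\begin{equation}\label{claim}
\liminf_{n\to\infty}\{I_n^0(\omega)+\vartheta I_n(\omega)\}\ge A_j^{-2}V_j\,|\omega|^{2\beta_j+u_j}(1-|y_j\omega|^{s_j})_+^2 .
\end{equation}
We may restrict ourselves to a subsequence along which the left hand side is a finite limit. Then $I_n(\omega)$ is bounded, and by \eqref{normal} the functions $H_n(\omega,\cdot)$ are bounded by a fixed polynomial. They are Fourier transforms of measures on $[-1,1]^{d-1}$. So they are reproduced by convolution with a fixed Schwartz function, and their gradients are bounded by a fixed polynomial as well. A further subsequence converges locally uniformly, and in the sense of tempered distributions, to the Fourier transform $H$ of a distribution supported in $[-1,1]^{d-1}$. By \eqref{axis},
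\[
|H(0)|\ge A_j^{-1}|\omega|^{\beta_j}(1-|y_j\omega|^{s_j})_+ .
\]
By \eqref{flim} and Fatou's lemma, $\liminf I_n^0(\omega)\ge\omega^{u_j}(2\pi)^{1-d}\int|H|^2P_j\,d\xi$.

Let $0<r<1$ and let $\varphi_0$ be a smooth probability density with compact support in $(r-1,1-r)^{d-1}$. Then $H(r\xi)\Phi_{\varphi_0}(\xi)$ is the Fourier transform of a function in $C_c^\infty((-1,1)^{d-1})$ with integral $H(0)$. Since $|\Phi_{\varphi_0}|\le1$ and $P_j$ is homogeneous of degree $\ell_j$, we get
\[
V_j|H(0)|^2\le r^{1-d-\ell_j}(2\pi)^{1-d}\int|H|^2P_j\,d\xi .
\]
Letting $r\to1$ proves \eqref{claim}.

We integrate \eqref{claim} with respect to $\omega$, use Fatou's lemma and \eqref{resc}, and sum over $j\in\mathcal J$. Because the sets $C_j$ are disjoint, we obtain
\[
(1+d\vartheta)\liminf_{n\to\infty}\frac1{\rho_n}\int|T_v|^2dF\ge\sum_{j\in\mathcal J}c_j^2\kappa_jV_j\,y_j^{-2\beta_j-1-u_j}.
\]
The left hand side is finite, so all $y_j$ are positive. Now let $\vartheta\to0$ and add the squared bias in \eqref{risk}. It follows that the maximal risk divided by $\rho_n$ has lower limit at least $\Lambda(\mathbf y)\ge\min\Lambda$. \hfill$\Box$

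\medskip
\noindent\textbf{Proof of Remark \ref{hoelder}:} A H\"older ball contains the class in Assumption \ref{A3} if $L_j$ is small enough, so the lower bounds carry over. For the upper bounds we only need $\theta_{j,h,\chi}-\theta_j(x_j^*)=O(h^{s_j})$. Write $\theta_j=\sum_{r\ge0}\theta^{(r)}$, where $\theta^{(0)}$ is obtained with the Fourier multiplier $\chi(\Delta\omega)$ and $\theta^{(r)}$ with $\chi(2^{-r}\Delta\omega)-\chi(2^{1-r}\Delta\omega)$. For $r\ge1$ the kernels have vanishing moments, and thus $\|\theta^{(r)}\|_\infty\lesssim(2^{-r}\Delta)^{s_j}$.

By Assumption \ref{A1} and two integrations by parts, a smooth dyadic piece of $\Phi_j^{\pm1}$ at frequencies of order $M\ge1$ has a kernel bounded by $CM^{1\mp\beta_j}(1+M|x|)^{-2}$. This gives $\|\psi_j*\theta^{(r)}\|_\infty\lesssim(2^{-r}\Delta)^{s_j+\beta_j}$. Summation over dyadic $M\lesssim1/h$ gives $\sum_k|c_{j,h}(k)|\lesssim h^{-\beta_j}\le\Delta^{-\beta_j}$. Hence the terms with $r\ge1$ contribute $O(\Delta^{s_j})$ to $\theta_{j,h,\chi}$. By the Poisson summation formula, the contribution of $\theta^{(0)}$ is $(K_h*\theta^{(0)})(x_j^*)$, where $K_h$ has the Fourier transform $\chi(h\,\cdot)$. This value differs from $\theta_j(x_j^*)$ by $O(h^{s_j})$. \hfill$\Box$

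\end{document}
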